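# Identifying gene-environment interactions from single-variant analyses under unknown linkage disequilibrium

Claude

*Autonomous unpublished manuscript*

Running head: G×E selection without an LD matrix

**Abstract**

A single-variant analysis of gene-environment (G×E) interaction confounds the effect of a variant with those of the variants in linkage disequilibrium (LD) with it. Separating these effects normally requires the genotypes or an LD matrix. We show that for interactions with sufficiently different shapes, the single-variant results are enough. We assume a sub-Gaussian phenotype and an environment that is independent of the genotypes and has a known distribution. We propose a convex program that uses only $K$ interaction scores for each of $d$ variants. Suppose that $s\le K$ variants interact and that any number have constant effects. For every LD matrix, the prediction risk for the corresponding $K$ components of the interactions is at most of order $s(\delta^2\rho^2+\sigma^2K\log d/n)$. Here $\rho$ bounds the interaction sizes, $\sigma$ is the scale of the phenotype, and $\delta$ measures the correlation among the coefficient curves. In the Gaussian model for summary statistics, $K\log d$ becomes $K+\log d$, and this rate is minimax under mild restrictions on the parameters. Selection requires only an eigenvalue bound $\kappa$ for the interacting variants together with one other variant. With exact summaries and comparable effects, $\kappa\asymp\delta^2$ is the boundary, over all correlation matrices, for recovering most interacting variants. Exact marginal curves and the variance curve of the phenotype also identify correlated interactions, provided the errors are homoscedastic and the curves satisfy a linear independence condition. Constant effects cannot in general be separated from zero effects.

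**Key words:** Nonlinear gene-environment interaction; Linkage disequilibrium; Summary statistics; Minimax rate; Varying-coefficient model

## 1 Introduction

The effect of a genetic variant on a complex trait may change with diet, age or other conditions. When the condition is measured continuously, the effect is a curve, and a non-constant curve indicates a G×E interaction. Ma et al. [2] estimated such curves one variant at a time. Wu, Zhong and Cui [1] argued that the variants of a gene set should be fitted together, and used a penalized varying-coefficient model to classify their effects as varying, constant or zero.

The two analyses differ because of LD. The single-variant curve of a variant is a mixture of the true curves of all variants correlated with it. Marginal curves are therefore used for screening, as in Fan et al. [3], and the final selection is left to a joint fit. The theory of joint fitting, such as that in [1], Wei et al. [4], Klopp and Pensky [5] and Cheng et al. [6], requires individual data and eigenvalue conditions on the design. Sparse regression without design conditions is computationally hard in the worst case [7]. Recent positive results assume structured designs [8] or random supports [9], and they also use the full design.

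Genetic studies often share only single-variant statistics. Methods for such data, such as those of Yang et al. [10], Zhu and Stephens [11] and Zou et al. [12], take an LD matrix as a second input. They can be seriously misled when this matrix is inaccurate [13, 14]. The standard way to avoid it is to assume that a region contains one causal variant [15].

We ask whether the set-based selection of [1] can be carried out from single-variant curves alone, with several causal variants and unrestricted LD. For constant effects it cannot. For interactions it can, because LD cancels from the least squares criterion when the curves are orthogonal. We extend that criterion to a convex program, bound its risk for arbitrary curves, and determine the price of not knowing the LD. We know of no earlier guarantee for selecting several correlated causal variants from marginal statistics under unknown and unrestricted LD.

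Several ingredients have precedents. Diversity of coefficients is exploited in joint sparse recovery [16], and uncorrelated sources in covariance fitting [17]; both use a known design. Our unpenalized criterion is a Bures–Wasserstein fit [18], and its value is a squared factorization norm of the kind used in [19]. Enclosing ellipsoids are used to find extreme columns of a matrix in [20]. Our iteration resembles the multiplicative algorithms of optimal design [21], and its analysis follows the potential argument of Arimoto [22].

Section 2 presents the estimator, its computation and the theoretical results. Section 3 gives three examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Statistical Method

### 2.1 Varying-coefficient model with unknown LD

Consider the model

$$Y_i=\beta_0(Z_i)+\sum_{j=1}^d\beta_j(Z_i)X_{ij}+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

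with $d\ge2$. The genotype matrix $X$ is fixed, and its columns are centered and scaled so that $\sum_iX_{ij}^2=n$. The LD matrix $\Sigma=X^TX/n$ is thus a correlation matrix. It may be singular, and $d$ may exceed $n$. The environment $Z$ may consist of several factors.

Let $\psi=(\psi_1,\dots,\psi_K)^T$ be functions with $E\psi(Z)=0$, such as an orthonormal basis of centered splines. Put

$$\theta_j=E\{\beta_j(Z)\psi(Z)\}\in\mathbb R^K,\qquad \mathcal V=\{j\ge1:\theta_j\ne0\},\qquad s=|\mathcal V|.$$

A constant coefficient has $\theta_j=0$, so $\mathcal V$ is the set of variants whose interaction is visible in the basis. The single-variant curve of variant $j$ is $m_j(z)=\sum_{k\ge1}\Sigma_{jk}\beta_k(z)$. We observe only its scores

$$\hat m_j=\frac1n\sum_{i=1}^nX_{ij}Y_i\psi(Z_i),\qquad j=1,\dots,d. \tag{2}$$

Let $\Theta$ and $\hat M$ be the $d\times K$ matrices with rows $\theta_j^T$ and $\hat m_j^T$. If $Z$ is independent of the genotypes, then $E\hat M=\Sigma\Theta$.

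Write $\langle B,B'\rangle=\operatorname{tr}(B^TB')$ and $\|B\|_\Sigma^2=\operatorname{tr}(B^T\Sigma B)$. For orthonormal $\psi$, the quantity $\|B-\Theta\|_\Sigma^2$ is the mean squared error in predicting the part of the interaction that lies in the span of $\psi$. With $\Sigma$ known, one would minimize a penalized version of $\|B\|_\Sigma^2-2\langle\hat M,B\rangle$.

If the rows of $B$ are orthogonal, then $\|B\|_\Sigma^2=\|B\|_F^2$ for every correlation matrix $\Sigma$. This suggests minimizing

$$Q(w,U)=\sum_{j=1}^dw_j-2\sum_{j=1}^d\sqrt{w_j}\,\hat m_j^Tu_j+\tau^2\|U\|_F^2 \tag{3}$$

over $w\in[0,\infty)^d$ and $d\times K$ matrices $U$, with rows $u_j^T$, satisfying $\|U\|_{op}\le1$. Let $(\hat w,\hat U)$ be any feasible pair with $Q(\hat w,\hat U)\le\min Q+\tau^2$. Our estimators are

$$\hat\theta_j=\sqrt{\hat w_j}\,\hat u_j,\qquad \hat{\mathcal V}=\{j:\|\hat\theta_j\|>t\}. \tag{4}$$

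Put $W=\operatorname{diag}(w)$ and $B=W^{1/2}U$, with rows $b_j^T$. In these variables the problem is convex: minimize

$$\operatorname{tr}W-2\langle\hat M,B\rangle+\tau^2\sum_j\|b_j\|^2/w_j\quad\text{subject to}\quad BB^T\preceq W,$$

where $0/0=0$. When $B$ has orthogonal rows, minimizing over $w$ gives the least squares criterion plus the penalty $\sum_j\{\tau^2-(\tau-\|b_j\|)_+^2\}$. This is a group minimax concave penalty [23]. Like the SCAD penalty used in [1], it is constant for large effects.

### 2.2 Computational Algorithm

Let $\tau>0$ and $\bar m=\max_j\|\hat m_j\|$. Start from $w_j=\bar m^2/d$ and repeat two stages.

*Stage 1.* Compute $(\sum_jw_j\hat m_j\hat m_j^T)^{1/2}$, and raise every eigenvalue below $\tau^2$ to $\tau^2$. Call the resulting $K\times K$ matrix $C$, and put $U(w)=W^{1/2}\hat MC^{-1}$.

*Stage 2.* Compute $q_j=\hat m_j^TC^{-1}\hat m_j$ and replace $w_j$ by $w_jq_j^2$.

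One iteration costs $O(dK^2+K^3)$ operations. No $d\times d$ matrix is formed.

**Proposition 1.** After $T\ge1$ iterations, $Q(w,U(w))\le\min Q+\bar m^2(1+K\log d)/T$.

The algorithm fits an ellipsoid around the points $\hat m_j$. To see why this selects variants, suppose that the curves are orthogonal, $\Sigma_{\mathcal{VV}}$ is invertible and there is no noise. At $w_j=\|\theta_j\|^2$, and in the limit $\tau\to0$,

$$C=\Theta^T\Sigma\Theta,\qquad q_j=\Sigma_{j\mathcal V}\Sigma_{\mathcal{VV}}^{-1}\Sigma_{\mathcal Vj}. \tag{5}$$

Thus $q_j$ is the squared multiple correlation of variant $j$ with the interacting variants. These lie on the ellipsoid, and every imperfect proxy lies strictly inside it.

### 2.3 Selection of tuning parameters

We treat two models. The first is (1)–(2), with $\sigma$ the phenotype scale defined in (A2) below. The second is the Gaussian model for summary statistics, a $K$-column version of the model in [11]:

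$$\hat M=\Sigma\Theta+\sigma n^{-1/2}\Sigma^{1/2}G, \tag{6}$$

where $G$ has independent standard normal entries. We take $\tau\ge\tau_0$, where

$$\tau_0^2=C_0\frac{\sigma^2K\log d}{n}\ \text{ in (1)–(2)},\qquad \tau_0^2=48\,\frac{\sigma^2(K+\log d)}{n}\ \text{ in (6)}.$$

Here $C_0$ is an absolute constant. If $\Sigma\Theta$ is observed exactly, we put $\tau_0=0$. The choice of $\tau$ does not involve $\Sigma$ or $s$. The threshold $t$ is used only for selection, and should be at most half the smallest interaction to be detected.

### 2.4 Theoretical Results

In model (1)–(2) we assume (A1) and (A2). Assumption (A3) is used only where it is stated.

**(A1)** Given $X$, the pairs $(Z_i,\varepsilon_i)$ are independent and $E(\varepsilon_i\mid Z_i)=0$. The $Z_i$ have a common law that does not depend on $X$. Under this law $\psi$ and the $\beta_j$ are square integrable, and $E\psi(Z)=0$.

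**(A2)** $E\exp\{\|Y_i\psi(Z_i)\|^2/(\sigma^2K)\}\le2$ for every $i$.

**(A3)** For some $\kappa>0$, the LD matrix of the variants in $\mathcal V\cup\{j\}$ has smallest eigenvalue at least $\kappa$, for every $j$.

Assumption (A1) is gene-environment independence, which is also used in [24]. Centering $\psi$ requires the law of $Z$. Assumption (A2) holds when the phenotype is sub-Gaussian and $\sup_z\|\psi(z)\|^2=O(K)$. Errors may be heteroscedastic, and the number of constant effects is unrestricted. Assumption (A3) involves only $s+1$ variants at a time. It allows the non-interacting variants to be exactly collinear with one another, and it allows $\Sigma$ to have rank $s+1$.

Let $R$ be the $s\times s$ matrix with entries $\theta_j^T\theta_k/(\|\theta_j\|\|\theta_k\|)$, $j,k\in\mathcal V$, and put $\delta(\Theta)=\|R-I\|_{op}$. This quantity concerns the curves and not the genotypes.

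**Theorem 1.** In either model, let $\tau\ge\tau_0$ and let $\Sigma$ be any correlation matrix. For every fixed $\Theta^\circ$ with $s^\circ$ nonzero rows that are mutually orthogonal,

$$E\|\hat\Theta-\Theta\|_\Sigma^2\le3\|\Theta^\circ-\Theta\|_\Sigma^2+(4s^\circ+10)\tau^2. \tag{7}$$

In particular, if $s\le K$, then

$$E\|\hat\Theta-\Theta\|_\Sigma^2\le\mathcal R:=3\,\delta(\Theta)^2\|\Theta\|_F^2+(4s+10)\tau^2.$$

The estimator does not see $\Sigma$, yet its error is measured in the norm of $\Sigma$. The stochastic term has the fast rate $1/n$ with no eigenvalue condition.

**Theorem 2.** In the setting of Theorem 1, suppose that $s\le K$ and (A3) holds.

(1) $E\|\hat\Theta-\Theta\|_F^2\le4\mathcal R/\kappa$.

(2) If $\|\theta_j\|\ge2t>0$ for all $j\in\mathcal V$, then $E|\hat{\mathcal V}\,\triangle\,\mathcal V|\le4\mathcal R/(\kappa t^2)$. The same bound holds for $P(\hat{\mathcal V}\ne\mathcal V)$.

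(3) If $\delta(\Theta)=0$, $\hat M=\Sigma\Theta$ and $\tau=0$, then $\hat\Theta=\Theta$. The LD between every variant and every interacting variant is then recovered as $\Sigma_{\cdot\mathcal V}=\hat M\Theta_{\mathcal V}^T(\Theta_{\mathcal V}\Theta_{\mathcal V}^T)^{-1}$.

Near orthogonality holds automatically when the finer features of the curves arise independently. In the next result $Z$ is uniform on $[0,1]$, $\phi_l(z)=\sqrt2\cos(\pi lz)$ and $\psi=(\phi_{K+1},\dots,\phi_{2K})^T$.

**Theorem 3.** In model (1)–(2), let $\mathcal V$ be a fixed set of size $1\le s\le K$ satisfying (A3), and let all other variants have constant coefficients. Suppose that, for some $r>0$,

$$\int_0^1\beta_j\phi_l=\rho_j\,l^{-r-1/2}g_{jl},\qquad j\in\mathcal V,\quad K<l\le2K,$$

where $\rho\le\rho_j\le L\rho$ and the $g_{jl}$ are i.i.d. with mean 0, variance 1 and fourth moment at most $L$. The other cosine coefficients are arbitrary. Assume that (A1) holds given the curves, and let $\mathcal G$ be the event that (A2) holds given the curves. Take $\tau=\tau_0$ and $t^2=(\rho^2/16)\sum_{K<l\le2K}l^{-2r-1}$. Then

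$$E\big(|\hat{\mathcal V}\,\triangle\,\mathcal V|\,1_{\mathcal G}\big)\le C_{r,L}\,\frac s\kappa\left(\frac sK+\frac{\sigma^2K^{2r+1}\log d}{n\rho^2}\right).$$

The curves in Theorem 3 may share a dominant common trend. Suppose that $s$ and $\sigma/\rho$ are bounded, $P(\mathcal G)\to1$ and $K\asymp(n/\log d)^{1/(2r+2)}$. Then $P(\hat{\mathcal V}=\mathcal V)\to1$ whenever $\kappa K\to\infty$.

We next show that the dependence on $\delta$ cannot be improved. Let $\mathcal P(s,\rho,\delta)$ be the set of pairs $(\Sigma,\Theta)$ in which $\Sigma$ is a correlation matrix, $\Theta$ has at most $s$ nonzero rows, every row has norm at most $\rho$, and $\delta(\Theta)\le\delta$.

**Theorem 4.** (1) In model (6), let $2\le s\le K$, $d\ge4s^2$, $0\le\delta\le1/2$ and $\rho^2\ge\sigma^2(K+\log d)/n$. Then, up to absolute constants,

$$\inf_{\tilde\Theta}\ \sup_{\mathcal P(s,\rho,\delta)}E\|\tilde\Theta-\Theta\|_\Sigma^2\ \asymp\ s\left\{\delta^2\rho^2+\frac{\sigma^2(K+\log d)}{n}\right\}, \tag{8}$$

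where the infimum is over functions of $\hat M$. The estimator (4) with $\tau=\tau_0$ attains this rate. The second term is a lower bound even when $\Sigma$ is known.

(2) Let $0<\delta\le1$, let $s\le K$ be even and let $d\ge3s/2$. There are pairs $(\Sigma,\Theta)$ and $(\Sigma',\Theta')$ in $\mathcal P(s,2,\delta)$ with

$$\Sigma\Theta=\Sigma'\Theta',\qquad|\mathcal V\,\triangle\,\mathcal V'|=s.$$

Each pair has $s$ nonzero rows, all of norm at least 1, and satisfies (A3) with $\kappa=\delta^2/9$.

The second term of (8) has the form of the usual group-sparse rate for a known design [25]. Not knowing the LD therefore costs only a constant factor when $\delta^2\rho^2\lesssim\sigma^2(K+\log d)/n$.

For exact summaries and row norms in $[1,2]$, Theorem 2 with $\tau=0$ and $t=1/2$ gives at most $192s\delta^2/\kappa$ selection errors. By Theorem 4(2), every rule can be forced to make $s/2$ errors when $\kappa\le\delta^2/9$. The boundary for recovering most interacting variants is thus $\kappa\asymp\delta^2$.

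One further summary can replace near orthogonality. If the errors have a constant variance $\sigma_\varepsilon^2$, the variance of the phenotype at environment $z$ is

$$v(z)=\frac1n\sum_iE[\{Y_i-\beta_0(z)\}^2\mid Z_i=z]=\sigma_\varepsilon^2+\sum_{j,k\ge1}\Sigma_{jk}\beta_j(z)\beta_k(z).$$

In the following identification result, $\mathcal V$ is the set of all variants with non-constant coefficients, and $\tilde\beta_j=\beta_j-E\beta_j(Z)$.

**Theorem 5.** Consider all models (1) that satisfy (A1), satisfy (A3) for some $\kappa>0$, have an unknown constant error variance, and in which the functions

$$1,\qquad\tilde\beta_j\ \ (j\in\mathcal V),\qquad\tilde\beta_j\tilde\beta_k\ \ (j\le k\text{ in }\mathcal V)$$

are linearly independent. Within this class, the curves $m_1,\dots,m_d$ and $v$ determine $\mathcal V$, all the $\tilde\beta_j$, and $\Sigma_{\cdot\mathcal V}$.

## 3 Examples

In example 1, the strongest marginal signal belongs to a variant with no effect. Let $\theta_1=(1,0)^T$, $\theta_2=(0,1)^T$ and $\theta_3=0$, with $\Sigma_{12}=0.5$ and $\Sigma_{13}=\Sigma_{23}=0.85$. The exact scores are $(1,0.5)$, $(0.5,1)$ and $(0.85,0.85)$, and the third has the largest norm. By Theorem 2(3), the program nevertheless returns $\Theta$. Formula (5) gives $q=(1,1,0.963)$.

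In example 2, we take the two varying genetic effects simulated in [1], namely $2-3\cos\{(6z-5)\pi/3\}$ and $3(2z-1)^3$. Their correlation under the uniform law is about $-0.40$, so the first term of $\mathcal R$ does not vanish when the basis contains both centered curves. The centered curves, their three products and the constant function are linearly independent. Theorem 5 therefore identifies these two variants under any LD satisfying (A3).

In example 3, we show that constant effects behave differently. Two variants with correlation $1/2$ and constant effects $(1,0)$ have marginal effects $(1,1/2)$. So do two uncorrelated variants with effects $(1,1/2)$. The variance curves also agree after the error variance is adjusted by $1/4$. These summaries therefore cannot tell a zero effect from a constant one. Multiplying all effects by one function of $z$ shows that marginal curves alone also fail for interactions of a common shape.

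## 4 Discussion

The case for set-based analysis in [1] rests on fitting the variants together. Our results show that, for interactions with diverse shapes, this fit can be reconstructed from single-variant output. Theorem 4 gives the cost of doing so in the Gaussian summary model.

The restriction $s\le K$ concerns only the set being analysed. Variants elsewhere in the genome that are independent of the set, and independent across individuals, can be absorbed into $\beta_0$ and $\varepsilon$. Several environment factors are handled by listing their basis functions together in $\psi$.

The results have the following limitations.

- Gene-environment independence is used throughout.
- In model (1)–(2) the stochastic term contains $K\log d$ in place of $K+\log d$. It also involves the scale of the whole phenotype, not only that of the error.
- The bound of Theorem 2 requires a factor $s$ more signal for exact recovery than for recovering most variants. We have not shown that this factor is needed.
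- Theorem 4(2) concerns exact summaries, and it ranges over all correlation matrices, not only those of three-valued genotypes.
- Theorem 5 gives identification but no rate, and we report no numerical study.

## Appendix: Technical Proofs

### Useful notations and lemmas

Put $A=X/\sqrt n$ in model (1)–(2) and $A=\Sigma^{1/2}$ in model (6). The columns $x_j$ of $A$ have unit norm, and $\|B\|_\Sigma=\|AB\|_F$. Write

$$F=A\Theta,\qquad\hat A=A\hat W^{1/2},\qquad\hat F=\hat A\hat U=A\hat\Theta,$$

$$S=\|\hat A\|_F^2-\|\hat F\|_F^2=\operatorname{tr}\{\hat A(I-\hat U\hat U^T)\hat A^T\}\ge0,\qquad D=\|\hat F-F\|_F^2+S.$$

We use three standard facts; see [26, 27].

- If $E\exp(\zeta^2/b^2)\le2$, then $E\exp\{\lambda(\zeta-E\zeta)\}\le\exp(c\lambda^2b^2)$ for all real $\lambda$, where $c$ is an absolute constant.
- $P(\chi_K^2>2K+3x)\le e^{-x}$.
- A $k\times K$ standard Gaussian matrix has operator norm above $\sqrt k+\sqrt K+x$ with probability at most $e^{-x^2/2}$.

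**Lemma 1.** In both models $\hat M=A^T(F+\Xi)$ for a random matrix $\Xi$. There are $a,b\ge0$ with $8(a+2b\log d)\le\tau_0^2$ such that, for every fixed unit vector $u$ and $x\ge0$,

$$P(\|\Xi^Tu\|^2>a+bx)\le e^{-x}.$$

*Proof.* For exact summaries take $\Xi=0$ and $a=b=0$. In (6) take $\Xi=\sigma G/\sqrt n$, $a=2K\sigma^2/n$ and $b=3\sigma^2/n$.

In (1)–(2), put $\zeta_i=Y_i\psi(Z_i)$. By (A1), $E\zeta_i=\theta_0+\sum_jX_{ij}\theta_j$. The columns of $X$ are centered, so the representation holds when $\Xi$ has rows $(\zeta_i-E\zeta_i)^T/\sqrt n$.

Let $h=\|\sum_iu_i(\zeta_i-E\zeta_i)\|$. By independence and (A2), $Eh\le\sigma\sqrt K$. Given $\zeta_1,\dots,\zeta_{i-1}$, the $i$th Doob martingale difference of $h$ has the form $h_i(\zeta_i)-Eh_i(\zeta_i)$, where $h_i$ is $|u_i|$-Lipschitz. Since $|h_i(\zeta_i)-h_i(0)|\le|u_i|\|\zeta_i\|$, its conditional moment generating function is at most $\exp(c\lambda^2u_i^2\sigma^2K)$. Hence

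$$P(h>\sigma\sqrt K+2\sigma\sqrt{cKx})\le e^{-x}.$$

We may therefore take $a$ and $b$ to be absolute multiples of $\sigma^2K/n$. □

**Lemma 2.** Let $\Pi$ be an orthogonal projection, and let $F'$ satisfy $\Pi F'=0$. Then

$$\sum_j\hat w_j\|\Pi x_j\|^2\le\|\hat F-F'\|_F^2+S.$$

*Proof.* The left side equals

$$\|\Pi\hat A\|_F^2=\|\Pi\hat F\|_F^2+\operatorname{tr}\{\Pi\hat A(I-\hat U\hat U^T)\hat A^T\Pi\}.$$

The first term is $\|\Pi(\hat F-F')\|_F^2$, and the second is at most $S$. □

**Lemma 3.** Suppose that $\Theta$ vanishes outside a set $\mathcal V$ of size $s\le K$, and that $\Theta_{\mathcal V}=\Lambda^{1/2}B$ with $\Lambda$ positive and diagonal. Put $H=BB^T-I$. There is a matrix $\Theta^\circ$ with $s$ nonzero orthogonal rows such that

$$\|\Theta-\Theta^\circ\|_\Sigma^2\le\operatorname{tr}(\Lambda^{1/2}\Sigma_{\mathcal{VV}}\Lambda^{1/2}H^2).$$

*Proof.* Write $B=(I+H)^{1/2}O$ with $OO^T=I$, and take $\Theta^\circ_{\mathcal V}=\Lambda^{1/2}O$. The left side is

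$$\operatorname{tr}\big[\Lambda^{1/2}\Sigma_{\mathcal{VV}}\Lambda^{1/2}\{(I+H)^{1/2}-I\}^2\big].$$

Since $|\sqrt y-1|\le|y-1|$ for $y\ge0$, we have $\{(I+H)^{1/2}-I\}^2\preceq H^2$. □

### Proof of Theorem 1

We prove the stated bounds for $ED$, which is at least $E\|\hat\Theta-\Theta\|_\Sigma^2$.

**(A) The basic inequality.** Since $\sum_j\hat w_j=\|\hat A\|_F^2$,

$$Q(\hat w,\hat U)=D-\|F\|_F^2-2\langle\Xi,\hat F\rangle+\tau^2\|\hat U\|_F^2.$$

Put $F^\circ=A\Theta^\circ$ and $\Delta=\|F^\circ-F\|_F^2$. Take $w_j^\circ=\|\theta_j^\circ\|^2$, and let $U^\circ$ be $\Theta^\circ$ with its nonzero rows normalized. Orthogonality gives $\|U^\circ\|_{op}\le1$ and $\sum_jw_j^\circ=\|F^\circ\|_F^2$. Thus

$$Q(w^\circ,U^\circ)=\Delta-\|F\|_F^2-2\langle\Xi,F^\circ\rangle+\tau^2s^\circ,$$

and therefore

$$D+\tau^2\|\hat U\|_F^2\le\Delta+\tau^2(s^\circ+1)+2\langle\Xi,\hat F-F^\circ\rangle. \tag{B.1}$$

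**(B) The noise term.** Let $P$ project onto the span of the $x_j$ with $\theta_j^\circ\ne0$, and put $\Pi=I-P$. Collect an orthonormal basis of this span and the normalized nonzero vectors $\Pi x_j$. These are at most $d$ fixed unit vectors. Let $\nu$ be the maximum of $\|\Xi^Tu\|$ over them, and put

$$D^\circ=\|\hat F-F^\circ\|_F^2+S\le2D+2\Delta.$$

First,

$$\langle\Xi,P(\hat F-F^\circ)\rangle\le\|P\Xi\|_F\|\hat F-F^\circ\|_F\le\nu\sqrt{s^\circ D^\circ}.$$

Second, $\Pi F^\circ=0$. By the Cauchy–Schwarz inequality and Lemma 2,

$$\langle\Xi,\Pi\hat F\rangle=\sum_j\sqrt{\hat w_j}\,(\Xi^T\Pi x_j)^T\hat u_j\le\nu\sum_j\sqrt{\hat w_j}\,\|\Pi x_j\|\|\hat u_j\|\le\nu\sqrt{D^\circ}\,\|\hat U\|_F.$$

Applying $2yz\le y^2/8+8z^2$ to both bounds gives

$$2\langle\Xi,\hat F-F^\circ\rangle\le(D+\Delta)/2+8\nu^2s^\circ+8\nu^2\|\hat U\|_F^2.$$

Substituting into (B.1),

$$D\le3\Delta+2\tau^2(s^\circ+1)+16\nu^2s^\circ+2(8\nu^2-\tau^2)\|\hat U\|_F^2. \tag{B.2}$$

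**(C) Expectations.** Put $v_0=a+2b\log d\le\tau^2/8$. Both $s^\circ$ and $\|\hat U\|_F^2$ are at most $d$, so (B.2) implies

$$D\le3\Delta+(4s^\circ+2)\tau^2+32d\,\nu^2\,1\{\nu^2>v_0\}.$$

Lemma 1 and a union bound give $P(\nu^2>v_0+bx)\le e^{-x}/d$. Hence

$$E[\nu^21\{\nu^2>v_0\}]\le(v_0+b)/d\le2v_0/d,$$

and

$$ED\le3\Delta+(4s^\circ+10)\tau^2. \tag{B.3}$$

This proves (7).

For the second assertion, apply Lemma 3 with $\Lambda=\operatorname{diag}(\|\theta_j\|^2)$, so that $H=R-I$. Since $\Sigma$ has unit diagonal, $\Delta\le\delta(\Theta)^2\|\Theta\|_F^2$. Thus $ED\le\mathcal R$. □

### Proof of Theorem 2

For $j\notin\mathcal V$ write $x_j=A_{\mathcal V}a_j+e_j$, with $e_j$ orthogonal to the columns of $A_{\mathcal V}$. By (A3),

$$\|e_j\|^2=\|x_j-A_{\mathcal V}a_j\|^2\ge\kappa(1+\|a_j\|^2).$$

Lemma 2 with $F'=F$ then gives

$$\sum_{j\notin\mathcal V}\hat w_j(1+\|a_j\|^2)\le D/\kappa. \tag{B.4}$$

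Put $N=\sum_{j\notin\mathcal V}a_j\hat\theta_j^T$. It is the product of the matrix with columns $\sqrt{\hat w_j}\,a_j$ and a submatrix of $\hat U$. As $\|\hat U\|_{op}\le1$,

$$\|N\|_F^2\le\sum_{j\notin\mathcal V}\hat w_j\|a_j\|^2.$$

The projection of $\hat F-F$ onto the span of $A_{\mathcal V}$ is $A_{\mathcal V}(\hat\Theta_{\mathcal V}-\Theta_{\mathcal V}+N)$. Hence $\|\hat\Theta_{\mathcal V}-\Theta_{\mathcal V}+N\|_F^2\le D/\kappa$. Also $\|\hat\theta_j\|^2\le\hat w_j$ for every $j$. Together with (B.4), these bounds yield

$$\|\hat\Theta-\Theta\|_F^2\le\frac{2D}\kappa+2\|N\|_F^2+\sum_{j\notin\mathcal V}\hat w_j\le\frac{4D}\kappa. \tag{B.5}$$

This argument uses only that $\Theta$ vanishes outside $\mathcal V$.

Part (1) follows from $ED\le\mathcal R$. For part (2), every misclassified variant has $\|\hat\theta_j-\theta_j\|\ge t$. For part (3), we have $\mathcal R=0$, so $\hat\Theta=\Theta$. The formula for $\Sigma_{\cdot\mathcal V}$ follows because $\hat M=\Sigma_{\cdot\mathcal V}\Theta_{\mathcal V}$ and $\Theta_{\mathcal V}$ has full row rank. □

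### Proof of Theorem 3

All sums over $l$ run over $K<l\le2K$. Put

$$h=\sum_ll^{-2r-1},\qquad p_l=l^{-2r-1}/h.$$

Then $h\ge2^{-2r-1}K^{-2r}$ and $\sum_lp_l^2\le2^{2r+1}/K$.

We have $\Theta_{\mathcal V}=\Lambda^{1/2}B$ with $\Lambda=\operatorname{diag}(h\rho_j^2)$ and $B_{jl}=\sqrt{p_l}\,g_{jl}$. The rows of $B$ are independent and centered, so $H=BB^T-I$ satisfies

$$EH^2=(s-2+Eg_{jl}^4)\Big(\sum_lp_l^2\Big)I\preceq C_{r,L}\frac sK\,I.$$

Lemma 3 gives a matrix $\Theta^\circ$, depending only on the curves, with $E\Delta\le C_{r,L}\,h\rho^2s^2/K$. Apply (B.3) conditionally on the curves, on the event $\mathcal G$, and then apply (B.5). This gives

$$E(\|\hat\Theta-\Theta\|_F^21_{\mathcal G})\le C_{r,L}\,\frac s\kappa\Big(\frac{h\rho^2s}K+\tau_0^2\Big).$$

Recall that $t^2=h\rho^2/16$. A misclassified variant either has $\|\hat\theta_j-\theta_j\|\ge t$, or belongs to $\mathcal V$ and has $\|\theta_j\|<2t$. The latter event implies $|H_{jj}|>3/4$, which has probability at most $C_{r,L}/K$ by Chebyshev's inequality. Divide the last display by $t^2$, add $C_{r,L}s/K$, and use $\kappa\le1$. □

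### Proof of Theorem 4

Write $\sigma_n=\sigma/\sqrt n$. The upper bound in (8) follows from Theorem 1. Parts (A)–(C) prove the lower bound. Parts (A) and (B) use $\Sigma=I$ and orthogonal rows.

**(A) The term $sK\sigma_n^2$.** Let $G'$ be an $s\times K$ standard Gaussian matrix, and write $G'=(G'G'^T)^{1/2}O$. The two factors are independent, and rotational invariance gives $E(G'\mid O)=\alpha O$. Here $s\alpha$ is the expected sum of the singular values of $G'$.

We have $E\operatorname{tr}G'G'^T=sK$ and $E\operatorname{tr}(G'G'^T)^2=sK(s+K+1)$. Hölder's inequality therefore gives

$$\alpha^2\ge K^2/(s+K+1)\ge K/3.$$

By Jensen's inequality, every fixed $B$ with $\|B\|_F^2\le s$ satisfies

$$E\exp(\lambda\langle O,B\rangle)\le E\exp(\lambda\langle G',B\rangle/\alpha)\le\exp\{3\lambda^2s/(2K)\}.$$

Let the first $s$ rows of $\Theta$ be $\omega O$, with $\omega^2=K\sigma_n^2/12$, and let the other rows be zero. The mutual information between $O$ and $\hat M$ is at most $s\omega^2/(2\sigma_n^2)=sK/24$.

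Put $\bar O=E(O\mid\hat M)$, so that $\|\bar O\|_F^2\le s$. The Donsker–Varadhan inequality with $\lambda=K/6$ gives

$$E\langle O,\bar O\rangle\le\frac{sK/24}{\lambda}+\frac{3\lambda s}{2K}=\frac s2.$$

The Bayes risk is thus $\omega^2(s-E\langle O,\bar O\rangle)\ge sK\sigma_n^2/24$.

**(B) The term $s\sigma_n^2\log d$.** Form $s$ disjoint groups of $k=\lfloor d/s\rfloor\ge\max(4,\sqrt d)$ variants. In group $l$, choose one variant uniformly and independently. Set its row equal to $\omega$ times the $l$th coordinate vector, where now $\omega^2=\sigma_n^2(\log k)/2$.

The mutual information within a group is at most $(\log k)/4$. By Fano's inequality, any rule misidentifies the chosen variant with probability at least $1/4$. Distinct choices are at distance $\sqrt2\,\omega$. The Bayes risk is therefore at least $s\omega^2/8\ge s\sigma_n^2(\log d)/32$.

**(C) The term $s\delta^2\rho^2$.** By (A), we may assume that $\sigma_n\sqrt K\le\delta\rho/400$. Put $k=2\lfloor s/2\rfloor$ and $\eta=\delta/10$. Let $J$ be the $k\times k$ permutation matrix that exchanges the members of $k/2$ disjoint pairs. On the first $k$ variants define

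$$\Sigma^\pm=I\pm\eta J,\qquad M_0=\frac\rho2[I_k\ \ 0],\qquad\Theta^\pm=(\Sigma^\pm)^{-1}\{M_0+\sigma_n(I\mp\eta J)^{1/2}G'\},$$

where $G'$ is an independent $k\times K$ standard Gaussian matrix. The remaining variants have no effect and are uncorrelated with all others.

Under either sign, the first $k$ rows of $\hat M$ equal $M_0$ plus independent $N(0,2\sigma_n^2)$ entries. The two mixture laws of $\hat M$ are therefore identical.

Put $\Theta_0^\pm=(\Sigma^\pm)^{-1}M_0$. The event $\|G'\|_{op}\le4\sqrt K$ has probability at least $0.9$. On this event,

$$\|\Theta^\pm-\Theta_0^\pm\|_{op}\le5\sigma_n\sqrt K\le\frac{\eta\rho}8,\qquad\|\Theta^\pm-M_0\|_{op}\le\frac\rho2\,\epsilon,\quad\text{where }\epsilon=\frac{3\eta}2.$$

The singular values and the row norms of $\Theta^\pm$ then lie in $(\rho/2)[1-\epsilon,1+\epsilon]$. Consequently $\delta(\Theta^\pm)\le4\epsilon/(1-\epsilon)^2\le\delta$, and the parameter belongs to $\mathcal P(s,\rho,\delta)$.

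Finally, $\Theta_0^+-\Theta_0^-=-2\eta(1-\eta^2)^{-1}JM_0$ has Frobenius norm at least $\eta\rho\sqrt k$. For any estimator, there is a sign for which

$$\|\tilde\Theta-\Theta_0^\pm\|_F\ge\eta\rho\sqrt k/2$$

with probability at least $1/2$. With probability at least $0.4$ the event above also holds, and the loss is then at least $(1-\eta)(3/8)^2\eta^2\rho^2k$. This proves part (1).

**(D) Proof of part (2).** Put $\eta=\delta/3$ and $c=1-4\eta^2$. On three variants and two basis functions, define

$$\Sigma=\begin{pmatrix}1&-2\eta&0\\-2\eta&1&c\\0&c&1\end{pmatrix},\qquad\Theta=\frac1c\begin{pmatrix}1-2\eta^2&2\eta\\\eta&1\\0&0\end{pmatrix},$$

$$\Sigma'=\begin{pmatrix}1&0&2\eta\\0&1&c\\2\eta&c&1\end{pmatrix},\qquad\Theta'=\frac1c\begin{pmatrix}1-2\eta^2&-2\eta\\0&0\\-\eta&1\end{pmatrix}.$$

Both $\Sigma\Theta$ and $\Sigma'\Theta'$ have rows $(1,0)$, $(-\eta,1)$ and $(\eta,1)$.

Both correlation matrices have smallest eigenvalue $1-(1-4\eta^2c)^{1/2}\ge2\eta^2c\ge\eta^2$. In each model the nonzero rows have norms in $[1,2]$, and their correlation is at most $3\eta=\delta$ in absolute value. The supports are $\{1,2\}$ and $\{1,3\}$. Take the direct sum of $s/2$ copies, and add uncorrelated variants with no effect. □

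### Proof of Theorem 5

The centered marginal curves are $\tilde m_j=\sum_{k\in\mathcal V}\Sigma_{jk}\tilde\beta_k$. Since $\Sigma_{\mathcal{VV}}$ is invertible, they span the same space as the $\tilde\beta_k$. If this space is trivial, then $\mathcal V$ is empty.

Otherwise, choose a basis $\varphi=(\varphi_1,\dots,\varphi_s)^T$ of it, and write $\tilde m_j=c_j^T\varphi$. Both $\varphi$ and the $c_j$ are determined by the marginal curves. We have $\tilde\beta_{\mathcal V}=B\varphi$ for an invertible matrix $B$, and $c_j=B^T\Sigma_{\mathcal Vj}$. Moreover,

$$v=v_*+\ell^T\varphi+\varphi^TC\varphi,\qquad C=B^T\Sigma_{\mathcal{VV}}B,$$

for some scalar $v_*$ and vector $\ell$.

The functions $1$, $\varphi_k$ and $\varphi_k\varphi_l$ $(k\le l)$ are linearly independent, so $v$ determines $C$. It therefore determines

$$c_j^TC^{-1}c_k=\Sigma_{j\mathcal V}\Sigma_{\mathcal{VV}}^{-1}\Sigma_{\mathcal Vk}.$$

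For $k=j$ this equals 1 when $j\in\mathcal V$, and by (A3) it is less than 1 otherwise. This identifies $\mathcal V$. For $k\in\mathcal V$ it equals $\Sigma_{jk}$. Finally, $\tilde\beta_{\mathcal V}=\Sigma_{\mathcal{VV}}^{-1}\tilde m_{\mathcal V}$. □

### Proof of Proposition 1

We may assume $\bar m>0$. Let $\mu_1,\dots,\mu_K$ be the singular values of $W^{1/2}\hat M$, padded with zeros if needed. The eigenvalues of $C$ are $c_i=\max(\mu_i,\tau^2)$.

The matrix $U=U(w)$ has the singular vectors of $W^{1/2}\hat M$, and its singular values are $\mu_i/c_i=\min(1,\mu_i/\tau^2)$. By von Neumann's trace inequality it minimizes $Q(w,\cdot)$. Put $f(w)=Q(w,U)$ and $\gamma=\operatorname{tr}(C-\tau^2I)$. Considering $\mu_i\ge\tau^2$ and $\mu_i<\tau^2$ separately shows that $\sum_i\mu_i^2/c_i=\gamma+\tau^2\|U\|_F^2$. Hence

$$f(w)=\sum_jw_j-2\gamma-\tau^2\|U\|_F^2. \tag{B.6}$$

Since $\hat m_j^Tu_j=\sqrt{w_j}\,q_j$, the update $w_j'=w_jq_j^2$ minimizes $Q(\cdot,U)$. Thus $f(w')\le f(w)$. Writing $Q^*=\min Q$, we also have

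$$-\sum_jw_j'+\tau^2\|U\|_F^2=Q(w',U)\ge Q^*. \tag{B.7}$$

Let $(w^*,U^*)$ be a minimizer, which exists by coercivity. Then $\sqrt{w_j^*}=(\hat m_j^Tu_j^*)_+$ and $Q^*=-\sum_jw_j^*+\tau^2\|U^*\|_F^2$.

Put $p_j=u_j^{*T}Cu_j^*$. The Cauchy–Schwarz inequality gives $w_j^*\le q_jp_j$. Hence $w_j^*\log q_j\ge w_j^*-p_j$, with the convention $0\log0=0$. Also, since $U^{*T}U^*\preceq I$ and $C\succeq\tau^2I$,

$$\sum_jp_j=\operatorname{tr}(CU^{*T}U^*)\le\gamma+\tau^2\|U^*\|_F^2.$$

It follows that

$$\sum_jw_j^*\log q_j\ge-Q^*-\gamma. \tag{B.8}$$

Define $\Phi(w)=\sum_j(w_j^*\log w_j-w_j)$. By (B.6)–(B.8),

$$\Phi(w')-\Phi(w)=2\sum_jw_j^*\log q_j-\sum_jw_j'+\sum_jw_j\ge f(w)-Q^*.$$

The function $\Phi$ is maximized at $w^*$. Since $w_j^*\le\bar m^2$ and $\sum_jw_j^*\le K\bar m^2$, its total increase from the starting point is at most $\bar m^2(1+K\log d)$. Summing over $T$ iterations and using the monotonicity of $f$ completes the proof. □

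## References

[1] C. Wu, P.-S. Zhong and Y. Cui. High dimensional variable selection for gene-environment interactions. Technical Report RM 701, Department of Statistics and Probability, Michigan State University.

[2] S. Ma, L. Yang, R. Romero and Y. Cui. Varying coefficient model for gene-environment interaction: a non-linear look. *Bioinformatics* 27: 2119–2126. 2011

[3] J. Fan, Y. Ma and W. Dai. Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models. *J. Amer. Stat. Assoc.* 109: 1270–1284. 2014

[4] F. Wei, J. Huang and H. Li. Variable selection and estimation in high-dimensional varying-coefficient models. *Statistica Sinica* 21: 1515–1540. 2011

[5] O. Klopp and M. Pensky. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Stat.* 43: 1273–1299. 2015

[6] M.-Y. Cheng, T. Honda and J.-T. Zhang. Forward variable selection for sparse ultra-high dimensional varying coefficient models. *J. Amer. Stat. Assoc.* 111: 1209–1221. 2016

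[7] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *Conference on Learning Theory*. 2015

[8] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409. 2024

[9] G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211. 2025

[10] J. Yang, T. Ferreira, A.P. Morris, et al. Conditional and joint multiple-SNP analysis of GWAS summary statistics identifies additional variants influencing complex traits. *Nat. Genet.* 44: 369–375. 2012

[11] X. Zhu and M. Stephens. Bayesian large-scale multiple regression with summary statistics from genome-wide association studies. *Ann. Appl. Stat.* 11: 1561–1592. 2017

[12] Y. Zou, P. Carbonetto, G. Wang and M. Stephens. Fine-mapping from summary data with the "Sum of Single Effects" model. *PLoS Genet.* 18: e1010299. 2022

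[13] C. Benner, A.S. Havulinna, M.-R. Järvelin, et al. Prospects of fine-mapping trait-associated genomic regions by using summary statistics from genome-wide association studies. *Am. J. Hum. Genet.* 101: 539–551. 2017

[14] M. Kanai, R. Elzur, W. Zhou, et al. Meta-analysis fine-mapping is often miscalibrated at single-variant resolution. *Cell Genomics* 2: 100210. 2022

[15] J.B. Maller, G. McVean, J. Byrnes, et al. Bayesian refinement of association signals for 14 loci in 3 common diseases. *Nat. Genet.* 44: 1294–1301. 2012

[16] M.E. Davies and Y.C. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory* 58: 1135–1146. 2012

[17] P. Stoica, P. Babu and J. Li. SPICE: a sparse covariance-based estimation method for array processing. *IEEE Trans. Signal Process.* 59: 629–638. 2011

[18] R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37: 165–191. 2019

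[19] A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *ACM Symposium on Theory of Computing*. 2020

[20] N. Gillis and S.A. Vavasis. Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. *SIAM J. Optim.* 25: 677–698. 2015

[21] S.D. Silvey, D.M. Titterington and B. Torsney. An algorithm for optimal designs on a finite design space. *Comm. Stat. Theory Methods* 7: 1379–1389. 1978

[22] S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inform. Theory* 18: 14–20. 1972

[23] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Stat.* 38: 894–942. 2010

[24] N. Chatterjee and R.J. Carroll. Semiparametric maximum likelihood estimation exploiting gene-environment independence in case-control studies. *Biometrika* 92: 399–418. 2005

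[25] K. Lounici, M. Pontil, S. van de Geer and A.B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Stat.* 39: 2164–2204. 2011

[26] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press. 2018

[27] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Stat.* 28: 1302–1338. 2000
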